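# A short proof of convergence for adaptive Restore

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive Restore sampler of McKimm, Wang, Pollock, Robert and Roberts restarts a diffusion from a cloud of points collected along its own path. Their main theorem states that the empirical measure of this cloud converges almost surely to the minimal regeneration distribution. Their proof uses a measure-valued differential equation and the theory of asymptotic pseudo-trajectories. We give a self-contained proof that needs neither. After one application of the strong law for martingales with bounded increments, the only nonlinear term has a known sign and can be discarded. The argument also covers bounded measurable test functions and an arbitrary initial regeneration distribution, and it removes one of the three original assumptions.

## 1. Introduction

Expectations under a target density $\pi$ are often estimated by averaging along the path of a $\pi$-invariant Markov process. The *Restore sampler* (Wang et al., 2021) builds such a process from a diffusion that need not preserve $\pi$. At a state-dependent rate, the diffusion is stopped and restarted from a *regeneration distribution*. The smallest admissible rate corresponds to a particular distribution $\mu^+$, from which it may be hard to sample.

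McKimm et al. (2022) proposed learning $\mu^+$ during the simulation. Their *adaptive Restore process* records its position whenever a second clock rings, and regenerates from the empirical measure $\mu_n$ of the positions recorded so far. Their Theorem 4.10 asserts that $\mu_n\to\mu^+$ weakly, almost surely.

We deduce this theorem from two statements about signs. Let $Q$ be the sub-Markov kernel that leads from one recorded position to the next when no regeneration intervenes, and let $f$ be bounded.

1. If $\mu^+f<0$, then some iterate $Q^mf$ is uniformly negative on the set where positions are recorded.
2. Almost surely, if $\limsup_n\mu_nQf<0$, then $\limsup_n\mu_nf<0$.

The first statement is deterministic, and the second follows from the martingale strong law. Applying the first once and the second $m$ times shows that $\mu^+f<0$ forces $\limsup_n\mu_nf<0$. This gives the theorem.

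Section 2 defines the process. Section 3 compares the argument with earlier work and gives the proof, and Section 4 comments on its scope.

## 2. The adaptive Restore process

### 2.1. Diffusion setting

The local dynamics on $\mathbb R^d$ are
$$
dX_t=\nabla A(X_t)\,dt+dW_t, \tag{1}
$$
with law $\mathbb P_x$ when $X_0=x$. Put $\gamma=e^{2A}$, $\Gamma(dy)=\gamma(y)\,dy$ and $\langle u,v\rangle=\int uv\,d\Gamma$. The generator of (1) is $Lu=(2\gamma)^{-1}\nabla\cdot(\gamma\nabla u)$. For a target probability density $\pi$, define
$$
\tilde\kappa=\frac12\Big(\frac{\Delta\pi}{\pi}-\frac{2\nabla A\cdot\nabla\pi}{\pi}-2\Delta A\Big),\qquad \kappa^\pm=(\pm\tilde\kappa)\vee0 .
$$

**Assumption 1.** The functions $A$ and $\pi$ are smooth, $\pi>0$, and $\int\pi^2/\gamma\,dy<\infty$. Equation (1) has a unique weak solution, which does not explode.

**Assumption 2.** The set $\mathcal X=\{\tilde\kappa\le0\}$ is compact.

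Both assumptions hold throughout. The *minimal regeneration distribution* is
$$
\mu^+(dy)=\frac{\kappa^-(y)\pi(y)\,dy}{C^+},\qquad C^+=\int\kappa^-\pi\,dy .
$$
As in McKimm et al. (2022), this definition presupposes $C^+>0$.

**Remark 1.** These are Assumptions 1 and 2 of McKimm et al. (2022), except that we omit the boundedness of $\kappa^-$, which follows from continuity and compactness. Their Assumption 3, a bound on the mean time to regeneration, will not be needed.

### 2.2. Discrete-time system

Fix $a>0$ and a probability measure $\mu_0$ on $\mathbb R^d$. The adaptive process starts at a point $Y_0$ and follows (1). At rate $\kappa^-$ it records its position, which produces points $Y_1,Y_2,\dots$ of $\mathcal X$. At rate $\kappa^+$ it jumps to a fresh sample from
$$
\mu_n=\frac{a\mu_0+\sum_{i=1}^n\delta_{Y_i}}{a+n}, \tag{2}
$$
where $n$ is the number of positions recorded so far.

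To describe the sequence $(Y_n)$, let $\zeta$ and $T$ be the first rings of two clocks with rates $\kappa^-(X_t)$ and $\kappa^+(X_t)$, independent given the path of (1). Set
$$
Qf(x)=\mathbb E_x\big[f(X_\zeta)\,\mathbb I_{\zeta<T}\big],\qquad q=1-Q1 .
$$
By (8) below, each $Q(x,\cdot)$ is a nonzero measure carried by $\mathcal X$. The recorded positions obey
$$
\mathbb P(Y_{n+1}\in\cdot\mid Y_0,\dots,Y_n)=Q(Y_n,\cdot)+w_n\,\mu_nQ,\qquad w_n=\frac{q(Y_n)}{\mu_nQ1}\ge0 . \tag{3}
$$

Theorem 4.10 of McKimm et al. (2022) concerns the recursion (2)–(3) with $Y_0\in\mathcal X$, $a=1$ and $\mu_0=\delta_{Y_0}$. We also work with the recursion, and derive it from the continuous-time description in Section 3.5. A random starting point is handled by conditioning on it.

## 3. Theory

### 3.1. Summary of the contribution and related work

Restarting a killed chain from its own past goes back to Aldous, Flannery and Palacios (1988), who used urn processes. Later analyses rely on stochastic approximation. See Benaïm and Cloez (2015) and Blanchet, Glynn and Zheng (2016) for finite spaces, Benaïm, Cloez and Panloup (2018) for compact spaces, Wang, Roberts and Steinsaltz (2020) for diffusions, and Mailler and Villemonais (2020) for measure-valued urns. The recent treatment of reducible chains by Benaïm, Berah and Germain (2026) uses the same method.

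The only earlier proof of the present theorem that we know is that of McKimm et al. (2022). It has four stages:

- It identifies the invariant law $\Pi_\mu$ of the chain with $\mu_n$ frozen at $\mu$, and proves Lipschitz bounds in $\mu$.
- It shows that $\mu^+$ attracts the flow $\dot\mu=-\mu+\Pi_\mu$, following Wang, Roberts and Steinsaltz (2020).
- It shows that $(\mu_n)$ yields an asymptotic pseudo-trajectory of this flow, following Benaïm, Cloez and Panloup (2018).
- It concludes by the limit set theory of Benaïm (1999).

None of these stages appears below, and no convergence theorem for urns or Markov chains is invoked. Apart from textbook stochastic calculus, we use only the following strong law: *if a martingale $(M_n)$ has uniformly bounded increments, then $M_n/n\to0$ almost surely.* It follows from Azuma's inequality and the Borel–Cantelli lemma.

The new step is Lemma 3.1 and its iteration, which we have not found in the literature. The other ingredients have clear precedents. The kernel $Q$ and formula (3) are due to McKimm et al. (2022, Proposition 4.4), whose Proposition 4.7 identifies the corresponding eigenvectors of $\sum_{n\ge1}Q^n$. Lemma 3.2(iii) is a form of the invariance theorem of Wang et al. (2021), for the rate $|\tilde\kappa|=\tilde\kappa+2C^+\mu^+/\pi$. We prove it directly, combining the ground-state transformation, used in this setting by Wang et al. (2019), with a cutoff argument in the style of Gaffney (1954). Lemma 3.3 is a one-sided version of Doeblin's classical argument.

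### 3.2. The reinforced process

The following lemma is all that we need to know about the reinforcement.

**Lemma 3.1.** *Let $f$ be bounded and measurable. Almost surely,*
$$
\limsup_n\mu_nQf<0\quad\Longrightarrow\quad\limsup_n\mu_nf<0 .
$$

*Proof.* By (3), the variables $f(Y_{i+1})-Qf(Y_i)-w_i\,\mu_iQf$ equal $f(Y_{i+1})$ minus its conditional mean. They are therefore martingale differences bounded by $2\|f\|_\infty$. The strong law and (2) give, almost surely,
$$
\mu_nf=\mu_nQf+\frac1n\sum_{i=0}^{n-1}w_i\,\mu_iQf+o(1). \tag{4}
$$
If $\limsup_n\mu_nQf<0$, only finitely many of the terms $w_i\,\mu_iQf$ are positive. Hence $\limsup_n\mu_nf\le\limsup_n\mu_nQf<0$. $\square$

### 3.3. The killed diffusion

Stopping (1) at $\zeta\wedge T$ kills it at rate $\kappa^++\kappa^-=|\tilde\kappa|$. Write
$$
P_tf(x)=\mathbb E_x\Big[e^{-\int_0^t|\tilde\kappa|(X_s)ds}f(X_t)\Big],\qquad G=\int_0^\infty P_t\,dt,\qquad H=|\tilde\kappa|-L .
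$$
Given the path, $\zeta$ has density $\kappa^-(X_t)\exp(-\int_0^t|\tilde\kappa|(X_s)ds)$ on the event $\{\zeta<T\}$. Thus
$$
Qf=G(\kappa^-f). \tag{5}
$$

Let $h=\pi/\gamma$, which lies in $\mathcal L^2(\Gamma)$ by Assumption 1. Since $\gamma Lh=\frac12\nabla\cdot(\nabla\pi-2\pi\nabla A)=\tilde\kappa\pi$, we have $Lh=\tilde\kappa h$. Consequently
$$
\psi:=Hh=2\kappa^-h,\qquad \psi\,d\Gamma=2C^+d\mu^+ . \tag{6}
$$

We also need the usual bridge formula. Apply Girsanov's theorem up to the exit time from a ball, and let the radius grow, using non-explosion. This shows that $P_t$ has the density
$$
p_t(x,y)=e^{-A(x)-A(y)}\,\mathcal N(y;x,tI)\;\mathbb E\exp\Big(-\int_0^tV\big(x+\tfrac st(y-x)+\beta_s\big)\,ds\Big) \tag{7}
$$
with respect to $\Gamma$. Here $\mathcal N$ is the Gaussian density, $V=|\tilde\kappa|+\frac12(|\nabla A|^2+\Delta A)$, and $\beta$ is a Brownian bridge from $0$ to $0$ on $[0,t]$.

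The density (7) is positive because $V$ is continuous. It is symmetric in $(x,y)$ by time reversal of the bridge, and lower semicontinuous by Fatou's lemma. The kernel $g=\int_0^\infty p_t\,dt$ of $G$, with values in $(0,\infty]$, inherits these three properties. By (5),
$$
Q(x,dy)=C^+\,\frac{g(x,y)}{h(y)}\,\mu^+(dy). \tag{8}
$$

**Lemma 3.2.** *The kernel $R=2Q$ has the following properties.*

(i) $Rh\le h$.

(ii) *There is $\epsilon>0$ such that $R(x,\cdot)\ge\epsilon\,h(x)\,\mu^+$ for all $x\in\mathcal X$.*

(iii) $\mu^+R=\mu^+$.

*Proof.* (i) Put $D_t=\exp(-\int_0^t|\tilde\kappa|(X_s)ds)$. By Itô's formula and (6),
$$
D_th(X_t)+\int_0^tD_s\psi(X_s)\,ds
$$
is a nonnegative local martingale, hence a supermartingale. Taking expectations and letting $t\to\infty$ gives $Rh=G\psi\le h$.

(ii) The function $g(x,y)/(h(x)h(y))$ is positive and lower semicontinuous, so it is bounded away from zero on the compact set $\mathcal X^2$. Now use (8).

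(iii) We show that equality holds in (i) almost everywhere on $\{\kappa^->0\}$. Being symmetric and sub-Markov, $P_t$ is a contraction of $\mathcal L^2(\Gamma)$, and $\langle u,P_tu\rangle=\langle P_{t/2}u,P_{t/2}u\rangle\ge0$. So for $\alpha>0$ the operator $G_\alpha=\int_0^\infty e^{-\alpha t}P_t\,dt$ is bounded, symmetric and positive semidefinite.

For $\phi\in C_c^\infty(\mathbb R^d)$, Itô's formula gives $G_\alpha(\alpha+H)\phi=\phi$. Apply the Cauchy–Schwarz inequality for the form $\langle\cdot,G_\alpha\,\cdot\rangle$ to $\psi$ and $(\alpha+H)\phi$, and let $\alpha\downarrow0$. This yields
$$
\langle\psi,\phi\rangle^2\le\langle\psi,G\psi\rangle\,\langle\phi,H\phi\rangle . \tag{9}
$$

Take $\phi=\chi h$, where $\chi\in C_c^\infty(\mathbb R^d)$ equals $1$ on $\mathcal X$. The product rule gives $H\phi=\psi-(2\gamma h)^{-1}\nabla\cdot(\gamma h^2\nabla\chi)$. Integrating by parts,
$$
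\langle\psi,\phi\rangle=\langle\psi,h\rangle,\qquad
\langle\phi,H\phi\rangle=\langle\psi,h\rangle+\frac12\int|\nabla\chi|^2h^2\,d\Gamma .
$$
We can choose $\chi$ with $\|\nabla\chi\|_\infty$ arbitrarily small, and $h\in\mathcal L^2(\Gamma)$. Since $0<\langle\psi,h\rangle<\infty$, inequality (9) therefore gives $\langle\psi,h\rangle\le\langle\psi,G\psi\rangle$. Together with (i), this forces $G\psi=h$ almost everywhere on $\{\kappa^->0\}$.

Finally, for bounded measurable $f\ge0$, equations (5) and (6) and the symmetry of $g$ give
$$
C^+\mu^+Rf=\langle\psi,G(\kappa^-f)\rangle=\langle G\psi,\kappa^-f\rangle=\langle h,\kappa^-f\rangle=C^+\mu^+f .\qquad\square
$$

### 3.4. Convergence to the minimal regeneration distribution

**Lemma 3.3.** *If $f$ is bounded and measurable and $\mu^+f<0$, then $\sup_{\mathcal X}Q^mf<0$ for some $m$.*

*Proof.* Put $\delta=-\mu^+f$. By Lemma 3.2(iii), $\mu^+R^mf=-\delta$ for every $m$. Suppose that $R^mf\le ch$ on $\mathcal X$ for some $c\ge0$. Parts (i) and (ii) of that lemma give, on $\mathcal X$,
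$$
ch-R^{m+1}f\ \ge\ R(ch-R^mf)\ \ge\ \epsilon h\,\mu^+(ch-R^mf)\ \ge\ \epsilon\delta h .
$$
Thus $R^{m+1}f\le(c-\epsilon\delta)h$ on $\mathcal X$. Starting from $m=0$ and $c=\|f\|_\infty/\min_{\mathcal X}h$, we reach a negative constant after finitely many steps. Since $\min_{\mathcal X}h>0$, the claim follows. $\square$

**Theorem 3.4.** *Under Assumptions 1 and 2, let $(\mu_n)$ satisfy (2)–(3), with any $a>0$, $\mu_0$ and $Y_0$. For each bounded measurable $f$, we have $\mu_nf\to\mu^+f$ almost surely. In particular, with probability one, $\mu_n\to\mu^+$ weakly.*

*Proof.* Suppose first that $\mu^+f<0$, and take $m$ from Lemma 3.3. Since $Y_i\in\mathcal X$ for $i\ge1$,
$$
\limsup_n\mu_nQ^mf\le\sup_{\mathcal X}Q^mf<0 .
$$
Lemma 3.1, applied in turn to $Q^{m-1}f,\dots,Qf,f$, shows that $\limsup_n\mu_nf<0$ almost surely.

For general $f$, apply this conclusion to the functions $\pm(f-\mu^+f)-1/j$, $j\in\mathbb N$, to obtain $\mu_nf\to\mu^+f$ almost surely. Weak convergence follows by letting $f$ range over a countable convergence-determining family. $\square$

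Taking $a=1$ and $\mu_0=\delta_{Y_0}$ gives Theorem 4.10 of McKimm et al. (2022).

### 3.5. The continuous-time process

It remains to check that the recursion describes the sampler, without any assumption on regeneration times.

**Proposition 3.5.** *The adaptive Restore process is defined for all time, records infinitely many positions, and satisfies (3). Hence, almost surely, its regeneration distribution at time $t$ converges weakly to $\mu^+$ as $t\to\infty$.*

*Proof.* By (6), the symmetry of $g$ and Lemma 3.2(i),
$$
2C^+\,\mathbb E_{\mu^+}[\zeta\wedge T]=\langle\psi,G1\rangle=\langle G\psi,1\rangle\le\int h\,d\Gamma=1 .
$$
So $v(x)=\mathbb P_x(\zeta\wedge T=\infty)$ vanishes at some point. Since $v=P_1v$ and $p_1>0$, it vanishes almost everywhere, and therefore everywhere. The two clocks ring simultaneously with probability zero, so $q(x)=\mathbb P_x(T<\zeta)$.

Between the $n$th record and the next, every regeneration uses $\mu_n$. Decompose according to the number of these regenerations. By the strong Markov property and the lack of memory of the clocks, the conditional law of $Y_{n+1}$ is
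$$
Q(Y_n,\cdot)+q(Y_n)\sum_{j\ge0}(\mu_nq)^j\,\mu_nQ .
$$
This is (3), because $1-\mu_nq=\mu_nQ1>0$. It has total mass one, so the next record occurs in finite time and after finitely many regenerations. Record times cannot accumulate, since $\kappa^-$ is bounded. Theorem 3.4 now applies. $\square$

## 4. Discussion

The reinforcement enters (4) only through the terms $w_i\,\mu_iQf$. The weights $w_i$ depend nonlinearly on the whole past, but the proof uses only that they are nonnegative. This is why no continuity estimate in $\mu$ and no limiting flow are required.

Lemma 3.1 uses no topology and no property of the diffusion. It holds for the recursion (2)–(3) driven by any sub-Markov kernel with $Q1>0$. The diffusion matters only through the three properties in Lemma 3.2. The last of them says that $\mu^+$ is quasi-stationary for $Q$ with survival probability exactly $1/2$, whatever the target.

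Like the original theorem, Theorem 3.4 is qualitative and concerns the untruncated regeneration rate. It gives no rate of convergence, and it does not cover the variant of the sampler that forgets old points.
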